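# Anchored Exploration for Low-Rank Allocations in Markets with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that recommends scarce items must learn user preferences while keeping within item capacities and user demands. Erginbas, Phade and Ramchandran cast this task as a low-rank combinatorial bandit. They proved regret $\widetilde O(\sqrt{NM(N+M)RT})$ for $N$ users, $M$ items, rank $R$ and $T$ rounds, and left open how to benefit from a limit of $K$ allocations per round. For arbitrary time-varying capacities and demands, we prove expected regret
$$\widetilde O\big(R\,\min(N,M)^{1/4}\sqrt{K(N+M)T}+NM\big).$$
With $n$ unit-demand users, $n$ items and fixed rank, this lowers the best known leading term from $n^{3/2}\sqrt T$ to $n^{5/4}\sqrt T$. When capacities are slack and unit demands are i.i.d., we prove $\widetilde O(R^{5/2}\sqrt{K(N+M)T})$. This second bound is optimal up to logarithms for fixed rank, and its case $K=1$ answers an open question on contextual low-rank bandits. Neither result assumes incoherence or a bounded condition number.

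## 1 Introduction

Restaurants, library books and course seats can serve only so many people. A system that recommends them therefore also decides who gets them, and it must do so before it knows who values them most. In the model of Erginbas, Phade and Ramchandran [1], a provider repeatedly chooses a feasible set of user-item pairs and observes a noisy reward for each. The matrix of mean rewards has low rank. Their algorithm LR-COMB has regret $\widetilde O(\sqrt{NM(N+M)RT})$.

That bound does not improve when only $K\ll NM$ pairs can be allocated per round, a limitation noted in [1]. Combinatorial UCB ignores the rank and has regret $\widetilde O(\sqrt{KNMT})$ [3]. So when each user wants one item, the guarantee of [1] shows no benefit from low rank. We prove that there is a polynomial benefit.

**Main Challenges:** The first challenge is statistical. A low-rank matrix can hide its best entries in a few rows or columns, so an estimate with small average error may underestimate exactly the pairs that the optimum uses. The second challenge comes from the market. To check one entry carefully, the provider must allocate it unusually often, which displaces other users.

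**Anchors and Audits:** We show that the latent vectors of a few *anchor* users and items suffice to build useful confidence intervals. The provider does not know these vectors, but the set of possible guesses is much smaller than the set of low-rank matrices. Wrong guesses are refuted by *audits*, which take extra samples of randomly chosen pairs. A perturbation argument fits the audits within the capacities without changing the expected allocation.

**Our contributions:**

- For time-varying constraints, Theorem 1 exploits the rank and the limit $K$ together.
- For slack capacities and i.i.d. unit demands, Theorem 2 and Proposition 1 determine the minimax dependence on $N,M,K,T$ up to logarithms.

The table shows leading terms for $N=M=n$ and fixed rank, without logarithms.

| Result | Setting | Regret |
|---|---|---|
| LR-COMB [1] | general | $n^{3/2}\sqrt T$ |
| Combinatorial UCB [3] | general | $n\sqrt{KT}$ |
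| **Theorem 1** | general | $n^{3/4}\sqrt{KT}$ |
| Jedra et al. [9] | slack, i.i.d., $K=1$, incoherent | $n^{3/4}\sqrt T$ |
| **Theorem 2** | slack, i.i.d. unit demands | $n^{1/2}\sqrt{KT}$ |

**Related work:**

- **Combinatorial Semi-Bandits:** Qin and Zhang [4] obtain $\widetilde O(\sqrt{KAT\log|\mathcal G|})$ for $A$ arms and a general reward class $\mathcal G$. Here $\log|\mathcal G|$ is of order $(N+M)R$, so their bound does not improve on [3].
- **Learning in Markets:** The follow-up [2] obtains a bound that depends on the number of active users when item features are known. Tang, Chen and Xu [5] use matrix completion under matching constraints. Their explore-then-commit bound improves on [3] for short horizons.
- **Low-Rank Bandits without Capacities:** Jain and Pal [6] obtain $T^{2/3}$ regret for general rank and $\sqrt T$ regret for rank one. Lee et al. [7] study matrices with $R$ distinct rows, for which Lu and Zhang [8] obtain the optimal rate. Jedra et al. [9] prove $\widetilde O(R^{5/4}(N+M)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices. They record as open whether $\widetilde O(\sqrt{\mathrm{poly}(R)(N+M)T})$ is attainable.
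- **Techniques We Build On:** Random auditing comes from apple tasting [10], and trading mistakes for abstentions from [11]. Inverse-probability bonuses follow [12, 4], and we enforce them through an expected variational inequality [13]. We use the reweighting lemma and the leverage-sampling idea of [14]. Lemma 4 is an online variant of the subsampling bounds on sensitivities in [15]. Reading a few columns in full appears in [16]. Repeatedly sampling random pairs and grouping users by arrival rate both appear in [7].

## 2 Problem setting

Write $n=\max(N,M)$ and $m=\min(N,M)$. Allocating item $i$ to user $u$ gives a random reward with mean $\theta^*_e$, where $e=(u,i)$. These means form the matrix $\Theta^*$.

### 2.1 Optimal allocations

At the start of round $t$, the provider sees nonnegative integer demands $\mathbf d_t$ and capacities $\mathbf c_t$. The feasible allocations are
$$\mathcal X_t=\{X\in\{0,1\}^{N\times M}: X\mathbf 1\le \mathbf d_t,\ X^\top\mathbf 1\le\mathbf c_t\}.$$
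Let $X_t^*$ maximize $\langle X,\Theta^*\rangle$ over $\mathcal X_t$. By total unimodularity, $\operatorname{conv}\mathcal X_t$ consists of the matrices in $[0,1]^{N\times M}$ that satisfy the same inequalities.

### 2.2 Problem formulation

The provider chooses $X_t\in\mathcal X_t$ and observes the reward of every allocated pair. Its regret is
$$\mathcal R(T)=\sum_{t=1}^T\langle X_t^*-X_t,\Theta^*\rangle.$$

## 3 Methodology

The first two assumptions are those of [1].

**Assumption 1.** The rewards are independent and $\eta$-sub-Gaussian, with means in $[0,B]$.

**Assumption 2.** The rank of $\Theta^*$ is at most $R$, where $1\le R\le m$.

**Assumption 3.** The constraint sequence is independent of the rewards and of the provider's randomness. Every feasible allocation has at most $K$ pairs, where $1\le K\le NM$.

The provider knows $T,K,R,B,\eta$ and needs no initial estimate. The notation $\widetilde O$ hides factors polylogarithmic in $NMT$ and factors depending only on $B$ and $\eta$. Set
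$$\delta=(2NMT)^{-C},\qquad \Lambda=\log(1/\delta),\qquad H=\lceil\sqrt m\,\rceil,$$
where $C$ is a large absolute constant, chosen after all others. An event holds *w.h.p.* if it fails with probability at most $\delta(\Lambda NMT)^{O(1)}$, with an exponent independent of $C$. Our errors and regrets are polynomially bounded, so such failures add at most $1/T$ to their expectations. We omit these terms.

By Appendix A.1, we may assume that the rewards of pair $e$ are i.i.d. signs with mean $\theta_e=\langle p_u,q_i\rangle$. Here $p_u,q_i\in\mathbb G^R$ for a known symmetric grid $\mathbb G\subset[-1,1]$ with $\log|\mathbb G|=O(\Lambda)$. We write $\Theta=(\theta_e)$.

A *multiplier* is a random integer $\mu\in\{1,\dots,H\}$ with $\Pr(\mu\ge h)=1/h$ for $h=1,\dots,H$.

Our estimates come from a **prediction game** with sample size $k\le T$. Distinct pairs $e_s=(u_s,i_s)$ are presented one at a time. The next pair and the decision to stop may depend on the past. Each step draws a fresh multiplier $\mu_s$ and fresh signs of mean $\theta_s:=\theta_{e_s}$.

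1. The predictor sees $e_s$ and the mean $y_s$ of the first $k$ signs. It outputs $\hat\theta_s$.
2. It then sees the *audit*, which consists of $\mu_s$ and the mean $y_s'$ of the first $\mu_sk$ signs.

**Lemma 1.** (a) There is a *plain* predictor, which ignores the audits, with
$$\mathbb E\sum_s(\hat\theta_s-\theta_s)^2=\widetilde O(nR/k).$$
(b) There is an *anchored* predictor with
$$\mathbb E\sum_s(\theta_s-\hat\theta_s)_+^2=\widetilde O(R^2H/k),\qquad \mathbb E\sum_s(\hat\theta_s-\theta_s)^2=\widetilde O(R^2nH/k).$$

The anchored predictor accepts more total error in exchange for much less underestimation. The next lemma shows that the market can supply its audits for all but a few pairs.

**Lemma 2.** For each $Z\in\operatorname{conv}\mathcal X_t$, there are a set $\mathcal F(Z)$ of $O(KH\Lambda)$ pairs and a matrix $\widetilde Z$, depending on $Z$ and on independent multipliers $(\mu_e)$, with the following properties. We have $\mathbb E\widetilde Z=Z$ and $\sum_e|\tilde z_e-z_e|\le NM$. Moreover, w.h.p.,
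$$\widetilde Z\in\operatorname{conv}\mathcal X_t,\qquad \tilde z_e\ge \frac{z_e}2\ \text{ for all }e,\qquad \tilde z_e\ge\frac{\mu_ez_e}{4\Lambda}\ \text{ for }e\notin\mathcal F(Z).$$

Each pair has a *direct* clock and an *audited* clock. A clock passes through blocks $l=0,1,\dots$ and holds a prediction, initially $1$. Every audited block receives an independent multiplier. For each $l$, the direct clocks share one plain predictor and the audited clocks share one anchored predictor, both with sample size $2^l$.

Under a candidate $Z$, pair $e$ uses its direct clock if $e\in\mathcal F(Z)$ and its audited clock otherwise. Let $\hat\theta_{t,e}(Z)$ be the prediction held by that clock. Define
$$U_{t,e}(Z)=\hat\theta_{t,e}(Z)+\min\{2,\gamma/z_e\},$$
where $\gamma/0=\infty$. The value of $\gamma$ depends on the clock:
$$\gamma_{\rm dir}=\sqrt{\frac{nR}{KHT}},\qquad \gamma_{\rm aud}=R\sqrt{\frac{H}{KnT}}.$$

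**Algorithm 1 (Anchored allocation).** In each round $t$:

1. Draw $Z_t\in\operatorname{conv}\mathcal X_t$ from a distribution, constructed in Appendix C.2, such that
$$\mathbb E\langle X-Z_t,U_t(Z_t)\rangle\le 1/T\quad\text{for all }X\in\mathcal X_t.\tag{1}$$
2. Form $\widetilde Z_t$ using the multipliers of the open blocks. If it is infeasible, use $Z_t$ instead. Play a random $X_t\in\mathcal X_t$ with that mean.
3. For each pair $e$, add $z_{t,e}$ to the total of the open block on the clock that $e$ uses under $Z_t$. If $e$ was allocated, store its reward in that block.
4. In a fixed order, close every block $l$ whose total has reached $16\Lambda^22^l$. Present its pair to the corresponding predictor, using the block's rewards and multiplier. Pad arbitrarily if there are too few rewards. The output, clipped to $[-1,1]$, becomes the clock's prediction. Open the next block with total zero.

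Clocks advance by $Z_t$ rather than by $X_t$. This is what keeps the multipliers of open blocks from influencing later choices of $Z_t$.

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathbb E\,\mathcal R(T)=\widetilde O\big(R\,m^{1/4}\sqrt{KnT}+NM\big).$$

For fixed rank, the leading term is smaller than the bound of [3] by a factor $m^{1/4}$. It is smaller than the bound of [1] whenever $K\ll n\sqrt m$. For $N=M=K=n$, the whole bound improves on both once $T\gg n$, which is also when those bounds become nontrivial.

### 3.1 Markets with slack capacities

When capacities do not bind, an anchor item can be tested on all relevant users at once. Suppose each user has a list of items. Let $y$ be a fixed array with $|y_e-\theta_e|\le\varepsilon$ for all $e$, where $T^{-1/2}\le\varepsilon\le1$. In one *parallel step*, each user may read one entry of $y$ from its list.

**Lemma 3.** There is $\kappa=\widetilde O(R)$ such that, for every $a>0$, a randomized procedure does the following w.h.p. It uses $\widetilde O(R^3(1+M/a))$ parallel steps. For all but at most $a$ users, it estimates every listed mean within $\kappa\varepsilon$.

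Applying this lemma inside successive elimination gives our second result.

**Theorem 2.** Under Assumptions 1–3, suppose that all capacities are at least $K$. Suppose also that the vectors $\mathbf d_t\in\{0,1\}^N$ are i.i.d. with an unknown law. Then there is a policy with
$$\mathbb E\,\mathcal R(T)=\widetilde O\big(R^{5/2}\sqrt{K(N+M)T}\big).$$

Taking $K=1$ answers the question in [9]. Taking $\mathbf d_t=\mathbf 1$ gives $\sqrt T$ regret for every rank in the model of [6]. A standard argument shows that the dependence on $N,M,K,T$ is optimal.

**Proposition 1.** Let $R\ge2$, $K\le N$ and $KT\ge N+M$. In the setting of Theorem 2, every policy has expected regret $\Omega(\sqrt{K(N+M)T})$ on some instance with Bernoulli rewards.

## 4 Conclusion and future directions

Low rank gives a polynomial improvement in regret even when few pairs are allocated per round and the constraints vary arbitrarily. For binding capacities and fixed rank, a factor $m^{1/4}$ still separates the leading term of Theorem 1 from Proposition 1. Our guarantees hold in expectation, for constraints that do not react to the provider. Our policies enumerate exponentially many guesses, and we do not know whether polynomial-time policies attain the same rates.

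## A Preliminaries

### A.1 Reduction to signs and a finite grid

Let $B'=2B+2\eta\sqrt\Lambda$. Clip each reward to $[-B',B']$, divide it by $B'$, and replace it by a random sign with that mean. By the sub-Gaussian tail bound, the mean of this sign is within $\delta$ of $\theta_e^*/B'$.

Choose a basis of maximum volume among the rows of $\Theta^*/B'$. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Hence $\Theta^*/B'=PQ^\top$, where both factors have $R$ columns and entries in $[-1,1]$. Rounding the factors to a symmetric grid $\mathbb G$ of mesh at most $\delta/R$ gives a matrix $\Theta$ within $2\delta$ of $\Theta^*/B'$ entrywise.

The array of all $NMT$ signs is therefore within total variation $O(NMT\delta)$ of an array of independent signs with means $\Theta$. It suffices to bound regret against $(X_t^*)$ in that model and multiply by $B'$.

### A.2 Sums of widths

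Let $G_1\succ0$ and $G_{s+1}=G_s+A_s$ with $A_s\succeq0$. We use the standard potential inequality
$$\sum_{s\le S}\min\{1,\operatorname{tr}(G_s^{-1}A_s)\}\le2\log\frac{\det G_{S+1}}{\det G_1}.\tag{2}$$
It follows from $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$ and from $\min(1,x)\le2\log(1+x)$. In every application below, $G_{S+1}\preceq G_1/\delta$. In dimension $R'$, the right side is then at most $2R'\Lambda$.

**Lemma 4.** Let $A_1,\dots,A_S$ be $R'\times R'$ matrices with $0\preceq A_s\preceq TI$, where $R'\le2R$ and $S\le n$. Put $\ell_s(p)=\min\{1,p^\top A_sp\}$. For $b\ge1$, define
$$\rho_s=\max\Big\{\ell_s(p):p\in[-1,1]^{R'},\ \sum_{\tau<s}\ell_\tau(p)\le b\Big\}.$$
Then $\sum_s\rho_s\le16bR'\Lambda$.

*Proof.* Keep each index independently with probability $1/(2b)$. Let $G_s$ be $I/R'$ plus the sum of the kept $A_\tau$ with $\tau<s$. Fix $p$ attaining $\rho_s$.

By Markov's inequality, the kept values $\ell_\tau(p)$ with $\tau<s$ sum to less than $1$ with probability at least $1/2$. In that case none of them is truncated, so $p^\top G_sp\le2$ and hence $p^\top A_sp\le2\operatorname{tr}(G_s^{-1}A_s)$. It follows that
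$$\rho_s\le4\,\mathbb E\min\{1,\operatorname{tr}(G_s^{-1}A_s)\}.$$
Whether $s$ is kept is independent of $G_s$. Applying (2) to the kept indices shows that these expectations sum to at most $2b\cdot2R'\Lambda$. ∎

## B Proofs for the predictors

Put $\epsilon=\sqrt{2\Lambda/k}$ and $Y_s=[y_s-\epsilon,y_s+\epsilon]$. By Hoeffding's inequality, w.h.p.,
$$\theta_s\in Y_s\quad\text{and}\quad|y_s'-\theta_s|\le\epsilon/\sqrt{\mu_s}\qquad\text{for all }s.\tag{3}$$

### B.1 Proof of Lemma 1(a)

This is the usual exponential-weights argument. Let $\mathcal G$ be the set of matrices $PQ^\top$ whose factors have $R$ columns and entries in $\mathbb G$. Then $\log|\mathcal G|=O(nR\Lambda)$. Give $\Theta'\in\mathcal G$ the weight
$$w_s(\Theta')=\exp\Big(-\frac k4\sum_{\tau<s}(y_\tau-\theta'_{e_\tau})^2\Big).$$
Write $\operatorname{av}_s$ for the weighted average. Output the weighted average of the projections of $\theta'_{e_s}$ onto $Y_s$.

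Let $\Omega_s=\sum_{\Theta'}w_s(\Theta')/w_s(\Theta)$, so that $\Omega_1=|\mathcal G|$ and $\Omega_s\ge1$. Put $\Delta=\theta'_{e_s}-\theta_s$. The noise $y_s-\theta_s$ is sub-Gaussian with variance proxy $1/k$. Given the past and $e_s$, Jensen's inequality yields
$$\mathbb E\log\frac{\Omega_{s+1}}{\Omega_s}\le\log\operatorname{av}_s\exp(-k\Delta^2/8)\le-\frac1{16}\operatorname{av}_s\min\{8,k\Delta^2\}.$$
Thus $\mathbb E\sum_s\operatorname{av}_s\min\{8,k\Delta^2\}\le16\log|\mathcal G|$. On (3), each projection has squared error at most
$$\min\{\Delta^2,4\epsilon^2\}\le(\Lambda/k)\min\{8,k\Delta^2\}.$$
Convexity of the square completes the proof. ∎

### B.2 Proof of Lemma 1(b)

Let $W=nH$. Then $W\ge n$ and $NM/W\le H$.

**Step 1: Experts.** An expert $\xi$ names some users and items. For each, it specifies a starting step and a guessed vector in $\mathbb G^R$. From that step on, the user or item is an *anchor*. Denote the guesses by $\check p_u$ and $\check q_i$.

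At step $s$, sum over the earlier steps $\tau$ that have $i_\tau=i_s$ and whose user was an anchor at step $\tau$, and set
$$\Sigma_s=\frac Ik+\sum_\tau\check p_{u_\tau}\check p_{u_\tau}^\top,\qquad \hat q_s=\Sigma_s^{-1}\sum_\tau y_\tau\check p_{u_\tau}.$$
Put $\ell_s(p)=\min\{1,p^\top\Sigma_s^{-1}p\}$. If $u_s$ is an anchor, let $\mathcal P_s=\{\check p_{u_s}\}$. Otherwise let
$$\mathcal P_s=\Big\{p\in[-1,1]^R:\sum_{\tau<s:\,u_\tau=u_s}\ell_\tau(p)\le\Lambda W/N\Big\}.$$
Let $\rho_s=\max_{p\in\mathcal P_s}\ell_s(p)$. Exchanging users and items, with budget $\Lambda W/M$, defines the counterparts $\Gamma_s,\hat p_s,\mathcal Q_s,\rho'_s$ of $\Sigma_s,\hat q_s,\mathcal P_s,\rho_s$.

Write $\|x\|_A^2=x^\top Ax$. Call $(p,q)\in\mathcal P_s\times\mathcal Q_s$ *plausible* if
$$\|p-\hat p_s\|_{\Gamma_s}\le3\epsilon\sqrt R,\qquad\|q-\hat q_s\|_{\Sigma_s}\le3\epsilon\sqrt R,\qquad\langle p,q\rangle\in Y_s.$$
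The expert reports the smallest interval $I_s^\xi$ containing all plausible values $\langle p,q\rangle$. If there are none, it reports $\{y_s\}$. Put $g_s^\xi=|I_s^\xi|^2/(4\epsilon^2)\in[0,1]$.

**Step 2: Every expert has small total width.** Suppose that $\rho_s,\rho_s'<1$. Any two plausible pairs satisfy
$$|\langle p,q\rangle-\langle p',q'\rangle|\le|\langle p,q-q'\rangle|+|\langle p-p',q'\rangle|\le6\epsilon\sqrt R\big(\sqrt{\rho_s}+\sqrt{\rho_s'}\big).$$
Hence $g_s^\xi\le18R(\rho_s+\rho_s')$. This also holds trivially if $\rho_s=1$ or $\rho_s'=1$.

Apply (2) to each item. The steps whose user is an anchor contribute at most $2MR\Lambda$ to $\sum_s\rho_s$. Next apply Lemma 4 to each user's steps before it becomes an anchor. Together these steps contribute at most $16R\Lambda^2W$. The same argument applies to $\rho_s'$, so
$$\sum_sg_s^\xi=\widetilde O(R^2W)\qquad\text{for every expert and every history.}\tag{4}$$

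**Step 3: A valid expert with few anchors exists.** For the analysis only, we construct a random expert $\xi^*$ whose guesses are the true vectors. We describe its user anchors. Its item anchors are chosen symmetrically.

Let $J=\lceil\log_2N\rceil$. For $j=0,\dots,J$, *mark* each user in layer $j$ with probability $\pi_j=2^{j-J}$. All marks are independent of each other and of the game. Every user starts in layer $0$, and no user ever leaves a layer.

Step $s$ is a *layer-$j$ step* if $u_s$ belongs to layer $j$ at that time. Its layer-$j$ *charge* is
$$\min\{1,\,p_{u_s}^\top(\Sigma_s^{(j)})^{-1}p_{u_s}\}.$$
Here $\Sigma_s^{(j)}$ is $I/k$ plus the sum of $p_{u_\tau}p_{u_\tau}^\top$ over earlier layer-$j$ steps with the same item and a user marked in layer $j$. For $j<J$, a user whose layer-$j$ charges total at least $W/N$ joins layer $j+1$ from the next step. A user becomes an anchor as soon as it belongs to a layer in which it is marked.

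*Validity.* By construction, $\Sigma_s\succeq\Sigma_s^{(j)}$. A user that is not yet an anchor has not reached layer $J$. While its highest layer is $j<J$, it accumulates layer-$j$ charge at most $W/N+1$. Its past values $\ell_\tau(p_u)$ therefore sum to at most $J(W/N+1)\le\Lambda W/N$. Thus $p_{u_s}\in\mathcal P_s$ always, and likewise $q_{i_s}\in\mathcal Q_s$.

Given the marks, anchor status is determined by the past. We may therefore apply [17, Theorem 2]. It states that ridge regression with predictable covariates, conditionally $\sigma$-sub-Gaussian noise and regularized Gram matrix $\Sigma$ with regularizer $\lambda$ satisfies
$$\|\hat q-q\|_\Sigma\le\sigma\sqrt{\log\det(\Sigma/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,\|q\|_2$$
at all times, with probability at least $1-\delta$. For $\sigma^2=\lambda=1/k$, the right side is at most $3\epsilon\sqrt R$. A union bound over users and items, together with (3), gives w.h.p.
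$$\theta_s\in I_s^{\xi^*}\qquad\text{for all }s.\tag{5}$$

*Number of anchors.* Condition on the whole game and on the marks below layer $j$. This fixes the layer-$j$ steps. Because the pairs are distinct, the charge of such a step does not depend on its own user's layer-$j$ mark. By (2), the charges of marked users total at most $2MR\Lambda$. The expected total layer-$j$ charge is thus at most $2MR\Lambda/\pi_j$.

Consequently, at most $2NMR\Lambda/(\pi_jW)$ users join layer $j+1$ in expectation. Each is marked there with probability $2\pi_j$, which gives at most $4RH\Lambda$ anchors in expectation. Layer $0$ gives at most one in expectation. Hence $\xi^*$ has $\widetilde O(RH)$ anchors in expectation.

**Step 4: Aggregation.** Define a prior $w_1$ by naming each user and item independently with probability $1/(2n)$, with a uniformly random vector and starting step in $\{1,\dots,NM\}$. An expert with $h$ anchors has $\log(1/w_1)=O(1+hR\Lambda)$.

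Let $\epsilon'=2\epsilon/\sqrt H$, and let $\operatorname{av}_s$ denote the average under the current weights. Predict
$$\hat\theta_s=\operatorname{av}_s(\max I_s^\xi)+\epsilon'.$$
After the audit, multiply each weight by $\exp(-g_s^\xi/n)$. Set it to zero if $I_s^\xi$ is farther than $\epsilon/\sqrt{\mu_s}$ from $y_s'$. If all weights vanish, predict $y_s$ from then on.

Let $f_s$ be the fraction of the total weight lost at step $s$, taken as zero once no weight remains. On (3) and (5), the expert $\xi^*$ is never eliminated. Since the total weight is at least its weight,
$$\sum_sf_s\le\log\frac1{w_1(\xi^*)}+\frac1n\sum_sg_s^{\xi^*}.$$
Step 3 and (4) give $\mathbb E\sum_sf_s=\widetilde O(R^2H)$. Also $f_s\ge\operatorname{av}_s(g_s^\xi)/(2n)$, so
$$\mathbb E\sum_s\operatorname{av}_s(g_s^\xi)=\widetilde O(R^2nH).\tag{6}$$

Let $x_s^\xi$ be the distance from $\theta_s$ to $I_s^\xi$. On (3), we have $x_s^\xi\le2\epsilon$, and $\xi$ is eliminated whenever $\mu_s>4\epsilon^2/(x_s^\xi)^2$. The multiplier $\mu_s$ is independent of the current weights and intervals. For $\epsilon'<x\le2\epsilon$,
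$$\Pr(\mu_s>4\epsilon^2/x^2)=\frac1{\lfloor4\epsilon^2/x^2\rfloor+1}\ge\frac{x^2}{8\epsilon^2}.$$
Therefore $v_s:=\operatorname{av}_s\big((x_s^\xi-\epsilon')_+^2\big)$ satisfies
$$\mathbb E\sum_sv_s\le8\epsilon^2\,\mathbb E\sum_sf_s=\widetilde O(R^2H/k).\tag{7}$$

By Jensen's inequality, $(\theta_s-\hat\theta_s)_+^2\le v_s$, which proves the first claim. Moreover, $|\hat\theta_s-\theta_s|\le\operatorname{av}_s(x_s^\xi+|I_s^\xi|)+\epsilon'$. Hence
$$(\hat\theta_s-\theta_s)^2\le3v_s+12\epsilon^2\operatorname{av}_s(g_s^\xi)+48\epsilon^2/H.$$
There are at most $NM\le nH^2$ steps, so (6) and (7) give the second claim. ∎

## C Proofs for allocations with constraints

### C.1 Proof of Lemma 2

We use [14, Lemma 1]. For any matrix with $r$ columns and any $\alpha>0$, it provides row weights in $[0,1]$, at most $r/\alpha$ of which differ from $1$. The orthogonal projection onto the column space of the reweighted matrix has all diagonal entries at most $\alpha$.

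Let $\alpha=1/(64H\Lambda)$. The *load* of a user or item is its row or column sum in $Z$. Call it *heavy* if its load exceeds $1/4$. Since $\sum_ez_e\le K$, at most $8K$ users and items are heavy.

For each pair with $z_e\le\alpha$, form a row equal to $z_e$ times the incidence vector of $e$ on the heavy users and items. Apply the cited lemma to these rows, obtaining weights $w_e$ and a projection $\Pi$. Let $\mathcal F(Z)$ consist of the pairs with $z_e>\alpha$ or $w_e<1$. Then $|\mathcal F(Z)|\le9K/\alpha$.

Write $\bar\mu=\mathbb E\mu\in[1,\Lambda]$. Put $\zeta_e=(\mu_e/\bar\mu-1)/4$ outside $\mathcal F(Z)$ and $\zeta_e=0$ on it. These variables are independent and centered, with $|\zeta_e|\le H$ and $\mathbb E\zeta_e^2\le H$. Define
$$\tilde z_e=z_e\big(1+w_e(\zeta-\Pi\zeta)_e\big)\quad\text{if }z_e\le\alpha,$$
and $\tilde z_e=z_e$ otherwise.

Clearly $\mathbb E\widetilde Z=Z$. Cauchy–Schwarz gives $\sum_e|\tilde z_e-z_e|\le\alpha HNM\le NM$. Every heavy load is preserved exactly, because $\zeta-\Pi\zeta$ is orthogonal to the reweighted columns.

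We have $|\Pi_{ef}|\le\alpha$ and $\sum_f\Pi_{ef}^2=\Pi_{ee}\le\alpha$. Thus $(\Pi\zeta)_e$ is a sum of independent centered terms bounded by $\alpha H$, with total variance at most $\alpha H$. The same holds for the sum of $z_e\zeta_e$ over the pairs of any user or item that is not heavy. By Bernstein's inequality, w.h.p. all these sums have absolute value at most $1/4$.

On this event,
$$\tilde z_e\ge z_e\Big(\frac12+\frac{\mu_e}{4\bar\mu}\Big)\ \text{ outside }\mathcal F(Z),\qquad \tilde z_e\ge\frac34z_e\ \text{ on }\mathcal F(Z).$$
Also $\tilde z_e\le z_e(5/4+\zeta_e)$ for every pair. Every modified entry is therefore at most $1$, and every load that was not heavy is at most $5/16+1/4<1$. Zero loads remain zero, and positive demands and capacities are at least $1$. Hence $\widetilde Z$ is feasible. ∎

### C.2 Proof of Theorem 1

**Constructing the distribution in (1).** Run projected online gradient ascent on $\operatorname{conv}\mathcal X_t$, using $U_t(Z)$ as the gain vector at the current iterate $Z$. The diameter is at most $\sqrt{NM}$, and the gain vectors have norm at most $3\sqrt{NM}$. By [18], the average of $\langle X-Z,U_t(Z)\rangle$ over $j$ iterates is at most $O(NM/\sqrt j)$ for every feasible $X$. No continuity of $U_t$ is needed. For large enough $j$, a uniformly chosen iterate satisfies (1).

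**An ideal run.** Condition on the constraint sequence. Give each block an independent infinite stack of signs, from which its successive allocations draw their rewards. In the *ideal run*, predictors read the signs they need from the stack when a block closes, whether or not those signs have been observed.

In this run, $Z_1,\dots,Z_t$ depend only on the randomness of Step 1 and on the stacks and multipliers of blocks closed before round $t$. Given that information, the stacks and multipliers of open blocks retain their original independent laws. Each pair is presented at most once to each predictor. So each predictor faces the game of Lemma 1, and Lemma 2 applies in every round. Up to negligible terms,
$$\mathbb E\langle X_t,\Theta\rangle=\mathbb E\langle Z_t,\Theta\rangle.$$

For adapted Bernoulli variables, the martingale Chernoff bound says that, with probability at least $1-\delta$, their running sum is always at least half the sum of their conditional means, minus $\Lambda$. By Lemma 2, w.h.p. every closed audited block $l$ thus contains at least
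$$\frac12\cdot\frac{\mu}{4\Lambda}\cdot16\Lambda^22^l-\Lambda\ge\mu2^l$$
rewards. Similarly, every closed direct block contains at least $2^l$. The actual and ideal runs therefore coincide w.h.p., and we analyze the ideal run.

**Regret decomposition.** Write $U_t=U_t(Z_t)$ and $\hat\theta_{t,e}=\hat\theta_{t,e}(Z_t)$. Then
$$\langle X_t^*-Z_t,\Theta\rangle=\langle X_t^*-Z_t,U_t\rangle+\langle X_t^*,\Theta-U_t\rangle+\langle Z_t,U_t-\Theta\rangle.$$
By (1), the first terms total at most $1$ in expectation. For the second term, each pair satisfies
$$\theta_e-U_{t,e}\le\frac{z_{t,e}(\theta_e-\hat\theta_{t,e})_+^2}{4\gamma}.$$
Indeed, the left side is nonpositive if the bonus equals $2$, and otherwise this is the AM–GM inequality. For the third term,
$$z_{t,e}(U_{t,e}-\theta_e)\le\gamma\mathbf 1\{z_{t,e}>0\}+z_{t,e}(\hat\theta_{t,e}-\theta_e).$$
During block $0$, the prediction is $1$ and never underestimates. Its errors contribute $O(NM\Lambda^2)$ over all clocks.

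Fix a clock type. Let $V^+$ and $V$ be the expected sums of $z_{t,e}(\theta_e-\hat\theta_{t,e})_+^2$ and $z_{t,e}(\theta_e-\hat\theta_{t,e})^2$ over its blocks $l\ge1$. Let $D$ bound the number of pairs of that type with $z_{t,e}>0$ in any round. By Cauchy–Schwarz, the remaining contribution of that type is at most
$$\gamma DT+\frac{V^+}{4\gamma}+\sqrt{KTV}.\tag{8}$$

A prediction made with sample size $2^l$ is used only in block $l+1$, whose total is at most $32\Lambda^22^l+1$. This cancels the factor $1/k$ in Lemma 1. Only $O(\Lambda)$ sample sizes occur, all at most $T$. Up to polylogarithmic factors, we obtain the following bounds.

| Clock | $D$ | $V^+$ | $V$ |
|---|---|---|---|
| direct | $KH$ | $nR$ | $nR$ |
| audited | $Kn$ | $R^2H$ | $R^2nH$ |

The direct bound on $D$ is Lemma 2. For the audited bound, suppose that $N_t$ users have positive demand and $M_t$ items have positive capacity. A matching of size $\min(N_t,M_t)$ is feasible, so $N_tM_t\le Kn$.

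With our choices of $\gamma$, expression (8) is $\widetilde O(\sqrt{KHnRT})$ for direct clocks and $\widetilde O(R\sqrt{KHnT})$ for audited clocks. Since $H\le2\sqrt m$, the theorem follows. ∎

## D Proofs for slack capacities

### D.1 Halving the lists

We work in the query model of Section 3.1.

**Lemma 5.** Let $a\ge1$ and $D\le2M$. Suppose that $N'>a$ users have list sizes in $(D/2,D]$, and let $\mathcal S$ be their listed pairs. W.h.p., $\widetilde O(R^3(1+M/a))$ parallel steps suffice to find estimates and a set $\mathcal C\subseteq\mathcal S$ such that:

- $|\mathcal C|\le N'D/4$;
- at most $a$ pairs of $\mathcal S\setminus\mathcal C$ have error above $\kappa\varepsilon$.

Here $\kappa=\widetilde O(R)$ does not depend on $a$, $D$, $N'$ or $\varepsilon$.

*Proof.* Let $C_1$ be a large constant. If $N'D\le C_1MR\Lambda^2$, read every listed entry and take $\mathcal C=\emptyset$. Otherwise split the pairs of each item into pieces of size at most $\Delta=2N'D/M$, using at most $2M$ pieces in total. We call these pieces *columns*. Set
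$$J=\lceil4\Lambda\rceil,\quad h=\lceil C_1R^2\Lambda^3M/D\rceil,\quad L=96C_1JR^2\Lambda^3,\quad\kappa=2+\sqrt{2R+4L}.$$
These choices give $h\Delta/L\le N'/(32J)$.

All samples below are independent and uniform on $\mathcal S$. By Chernoff's bound, reading $s$ samples takes $O(s/N'+\Lambda)$ parallel steps w.h.p.

**Fitting.** Read $O(LR\Lambda(N'+M))$ samples, with a sufficiently large constant. Choose a matrix $\widehat\Theta$ on these users, with factors in $\mathbb G^R$, that is within $\varepsilon$ of every sampled entry. The true matrix is one such choice.

Call $e$ a *misfit* if $|y_e-\hat\theta_e|>\varepsilon$. A union bound over the $\exp(O(R\Lambda(N'+M)))$ candidates shows that w.h.p. there are at most $N'D/(32L)$ misfits.

**Removing bad columns.** Read $O(LM\Lambda)$ fresh samples to estimate the number of misfits in each column. Initialize $\mathcal C$ with the columns whose estimate exceeds $\Delta/(2L)$. By Chernoff's bound, w.h.p. this includes every column with at least $\Delta/L$ misfits and none with fewer than $\Delta/(4L)$. Hence $|\mathcal C|\le N'D/8$.

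**Covering the remaining errors.** Repeat the following at most $J$ times, where
$$\mathcal E=\{e\in\mathcal S\setminus\mathcal C:|y_e-\hat\theta_e|>(\kappa-1)\varepsilon\}$$
is defined by the current $\mathcal C$. Let $h'=O(hR\Lambda)$ be an integer, with a sufficiently large constant.

1. Read $\lceil2(h+h')N'D/a\rceil$ samples. Stop if fewer than $h+h'$ lie in $\mathcal E$. Otherwise the first $h+h'$ of those are independent and uniform on $\mathcal E$. Call the columns $i_1,\dots,i_h$ of the first $h$ *anchors*, and reserve the other $h'$ pairs for validation.
2. Every user meeting at most $L$ anchors, counted with multiplicity, reads its anchor pairs. It is *clean* if none of them is a misfit. All other users are unclean.
3. For each guess $G=(\check q_1,\dots,\check q_h)\in(\mathbb G^{2R})^h$, define
$$\Gamma_u=\varepsilon^2I+\sum_{j:(u,i_j)\in\mathcal S}\check q_j\check q_j^\top,\qquad \ell_u(q)=\min\{1,q^\top\Gamma_u^{-1}q\}.$$
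Put $b=\max\{1,16N'R\Lambda/h\}$. Let $\mathcal C_G$ contain all pairs of unclean users. Let it also contain each user-column pair $(u,i)\in\mathcal S$ for which some $q\in[-1,1]^{2R}$ satisfies
$$\ell_u(q)=1,\qquad\sum_{v:(v,i)\in\mathcal S}\ell_v(q)\le b.\tag{9}$$
4. Add to $\mathcal C$ a set $\mathcal C_G$ that contains the most validation pairs.

*Size.* At most $h\Delta/L$ users meet more than $L$ anchors. Each anchor has fewer than $\Delta/L$ misfits, so at most $h\Delta/L$ further users are unclean. Unclean users thus contribute at most $N'D/(16J)$ pairs.

Apply Lemma 4 to each column, with its users in any order. A pair satisfying (9) has $\rho_s=1$ in that lemma. So at most $64MbR\Lambda$ pairs satisfy (9). This is at most $N'D/(16J)$, by the choice of $h$ and the inequality $N'D>C_1MR\Lambda^2$. After $J$ iterations, $|\mathcal C|\le N'D/4$.

*Progress.* Write $\theta_{ui}-\hat\theta_{ui}=\langle\bar p_u,\bar q_i\rangle$ with vectors in $\mathbb G^{2R}$, each column inheriting the vector of its item. Consider the correct guess $\check q_j=\bar q_{i_j}$.

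For a clean user, each anchor pair has $|\langle\bar p_u,\bar q_{i_j}\rangle|\le2\varepsilon$. Hence $\|\bar p_u\|_{\Gamma_u}^2\le(2R+4L)\varepsilon^2$. If $\ell_u(\bar q_i)<1$, Cauchy–Schwarz gives $|y_{ui}-\hat\theta_{ui}|\le(\kappa-1)\varepsilon$. Every pair of $\mathcal E$ with a clean user therefore has $\ell_u(\bar q_i)=1$.

Now let $i$ be the column of a fresh uniform pair from $\mathcal E$. For each fixed user $v$,
$$\mathbb E\big[\mathbf 1\{(v,i)\in\mathcal S\}\,\ell_v(\bar q_i)\big]\le4R\Lambda/h.$$
To see this, reveal the anchors in order. They have the same law as $i$, and $\Gamma_v$ only grows. So each of the $h$ terms in (2) has expectation at least the left side, and these terms total at most $4R\Lambda$.

Sum over $v$ and apply Markov's inequality. The vector $\bar q_i$ violates the second condition of (9) with probability at most $1/4$. Thus the correct guess leaves at most a quarter of $\mathcal E$ uncovered in expectation.

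The sets $\mathcal C_G$ are independent of the validation pairs. By Hoeffding's inequality and a union bound over $\exp(O(hR\Lambda))$ guesses, all their coverage fractions are estimated within $1/8$ with probability at least $1-\delta$. The selected set therefore leaves an expected fraction at most $1/2+\delta\le3/4$ uncovered.

It follows that the probability of completing $J$ iterations with $\mathcal E\ne\emptyset$ is at most $NM(3/4)^J\le NM\delta$. By Chernoff's bound, w.h.p. the procedure does not stop in Step 1 while $|\mathcal E|>a$. Pairs outside $\mathcal C\cup\mathcal E$ have error at most $\kappa\varepsilon$.

*Cost.* We have $L=\widetilde O(R^2)$, $hD=\widetilde O(R^2M)$ and $N'>a$. The samples and anchor readings thus take $\widetilde O(R^3(1+M/a))$ parallel steps. ∎

### D.2 Proof of Lemma 3

Let $a'=a/\Lambda^2$. If $a'<1$, read everything in $M\le M/a'$ steps. Otherwise process $D=2^{\lceil\log_2M\rceil},\dots,2,1$ in turn, with all pairs initially unresolved.

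While more than $a'$ users have more than $D/2$ unresolved pairs, apply Lemma 5 with tolerance $a'$ to those users and pairs. Record the estimates outside $\mathcal C$ and leave $\mathcal C$ unresolved. Each call at least halves the number of such users. Once at most $a'$ remain, resolve their pairs with arbitrary estimates and halve $D$.

After $D=1$, all pairs are resolved. There are at most $\Lambda^2$ calls and arbitrary assignments in total, and each spoils at most $a'$ users. ∎

### D.3 Proof of Theorem 2

**All users active.** First suppose that $\mathbf d_t=\mathbf 1$. Put
$$r=R^{5/2}\sqrt{N(N+M)/T},\qquad j^*=\max\{0,\lceil\log_2(N/r)\rceil\}.$$
All lists start full. In phase $j=1,\dots,j^*$, apply Lemma 3 with $\varepsilon=2^{-j}/\kappa$ and $a=r2^j$. Then keep only the items whose estimate is within $2^{1-j}$ of that user's largest estimate. Users always receive a listed item, including when idle and after the last phase.

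A parallel step is implemented by $\lceil2\Lambda/\varepsilon^2\rceil$ rounds. The entry $y_e$ is the average of that many fresh rewards, and it is reused if read again within the phase. We may regard this array as drawn before the phase, and it is $\varepsilon$-accurate w.h.p. If $\varepsilon<T^{-1/2}$, one step already exceeds the horizon, and we simply play listed items.

Suppose a user's estimates are accurate through phase $j$. Its best item is then retained, and all its listed items have gap at most $4\cdot2^{-j}$. At most $r2^j$ users first receive an inaccurate estimate in phase $j$. Lists only shrink, so their gaps remain at most $8\cdot2^{-j}$.

The regret per round in phase $j$ is consequently at most $8N2^{-j}+8rj^*$. After the last phase it is at most $4r+8rj^*$. Phase $j$ lasts $\widetilde O\big(R^54^j(1+M/(r2^j))\big)$ rounds, and $2^j\le2N/r$. The total regret is
$$\widetilde O\Big(rT+\frac{R^5N(N+M)}r\Big)=\widetilde O\big(R^{5/2}\sqrt{N(N+M)T}\big).\tag{10}$$

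**Random arrivals.** Let $\nu_u=\Pr(d_{t,u}=1)$, and extend the demand sequence to $2T$ rounds for the analysis. W.h.p., for every user $u$ and every interval $I$ of rounds, the number of appearances of $u$ in $I$ lies between $\nu_u|I|/2-\Lambda$ and $2\nu_u|I|+\Lambda$. Condition on such a sequence.

Assign $u$ to group $g$ at the first time $2^g\le T$ by which it has appeared at least $6\Lambda$ times. The bounds above give $2.5\Lambda\le\nu_u2^g\le28\Lambda$. The user therefore appears between $1$ and $57\Lambda$ times in every later window of length $2^g$.

Each user appears $O(\Lambda)$ times while unassigned. Serving these appearances arbitrarily costs $O(\Lambda\min\{N,KT\})=\widetilde O(\sqrt{NKT})$.

For each group, run the all-active policy with one window as one round, keeping the same $\Lambda$. A user receives the same item throughout a window, and the policy uses its first reward. If the group has $N_g$ users and $T_g$ windows, then $N_g\le K2^g$ and $T_g\le2T/2^g$. By (10), its regret is
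$$\widetilde O\big(R^{5/2}\sqrt{N_g(N_g+M)T_g}\big)=\widetilde O\big(R^{5/2}\sqrt{K(N+M)T}\big).$$
There are $O(\Lambda)$ groups, and the slack capacities allow them to run simultaneously. ∎

### D.4 Proof of Proposition 1

Activate a uniformly random set of $K$ users in each round. If all rows are identical, the provider faces an $M$-armed bandit with $KT\ge M$ pulls. The classical Bernoulli lower bound [19] gives regret $\Omega(\sqrt{MKT})$.

For a second family, give item 1 mean $1/2$, item 2 mean $1/2+\sigma_u\Delta$, and all other items mean zero. Here the $\sigma_u$ are independent uniform signs and $\Delta=\frac18\sqrt{N/(KT)}$. The rank is at most two.

User $u$ appears $KT/N$ times in expectation. Flipping $\sigma_u$ thus changes the law of the history by KL divergence at most $18\Delta^2KT/N<1/2$. Current activity is independent of the past. By Pinsker's inequality, an active user misses its best item with probability at least $1/4$, averaged over the signs. The expected regret is at least $\Delta KT/4=\Omega(\sqrt{NKT})$. The larger of the two bounds proves the claim. ∎
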